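\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}

\title{Infinite context and universal computation\\ in noisy lossless recurrent networks via resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent networks with bounded activations and no other memory forget their distant past under Gaussian noise. Lossless (volume-preserving) recurrences keep gradients from vanishing, but they have no attractors with which to correct errors. We show that a lossless network of fixed size can nevertheless remember and compute forever. Our networks are SpatialRNNs that couple $\tanh$ neurons to an exactly resonant discretization of the wave equation. Gaussian noise of any given variance is added to every neuron and state coordinate at every step. Starting from a suitable large-amplitude state, the neurons pump a wave that outgrows the noise. We prove that, with probability arbitrarily close to one, a network with $O(d)$ sites retains a $d$-bit cue for all time, while its Jacobians after the cue stay arbitrarily close to isometries. Our main result is that every Turing machine can be simulated by such a network on an infinite input stream, with an arbitrarily small probability of ever making an error. The $k$th input bit and the $k$th step take time exponential in $k$. Two converse results explain these costs: the state can acquire only $O(\log T)$ bits in $T$ steps, and every volume-preserving recurrence that changes a quadratic energy by a bounded amount per step forgets its initial state under the same state noise.
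\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) promises to carry information across arbitrarily many steps in a state of fixed dimension. In exact arithmetic it can do so, and a finite network can even simulate any Turing machine \citep{siegelmann1995}. Noise changes this picture. Under mild regularity of the noise, networks with bounded states recognize only regular languages \citep{maass1998}. Under Gaussian noise, their reliable decisions depend only on a bounded number of recent inputs \citep{maass1999}. Protection against small noise also has a cost for learning, since a bit latched in a hyperbolic attractor has exponentially vanishing gradients \citep{bengio1994}.

One response to vanishing gradients is to remove dissipation, as in unitary and Hamiltonian architectures \citep{arjovsky2016,rusch2021}. The SpatialRNN of \citet{salvador2026} does so by letting neurons communicate through a linear wave medium. Its authors prove that the receptive field is unbounded and that the frozen-time gradient spectrum can be held on the unit circle. They also observe that accuracy is insensitive to noise padding for sequences of length up to $1000$. As they point out, an unbounded receptive field does not by itself mean that information is retained. Indeed, losslessness appears to make retention harder. A volume-preserving map cannot shrink a cloud of perturbed states, and noisy reversible circuits need a size exponential in their depth \citep{aharonov1996}.

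This tension leads to the question that we study: \textit{Can a recurrent network of fixed size, with bounded activations and no dissipation, have an infinite context window when all of its components are noisy?}

In this paper, we show that it can, and that it can also perform arbitrary computations on what it has stored. The mechanism is resonance. Neurons locked to a periodic medium make its amplitude grow like $t$, whereas the accumulated noise grows like $\sqrt t$. Relative to the growing wave, errors shrink although phase-space volume is exactly conserved. Our results are as follows.
\begin{enumerate}[leftmargin=*]
\item A SpatialRNN with $O(d)$ sites stores $d$ bits forever, with almost isometric Jacobians once the cue has been delivered (Theorem~\ref{thm:retain}).
\item For every Turing machine, a SpatialRNN of fixed size reads an infinite input stream and produces all of the machine's outputs correctly, with exponential slowdown (Theorem~\ref{thm:turing}).
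\item The slowdown is unavoidable for machines that store their inputs (Proposition~\ref{prop:capacity}), and a volume-preserving recurrence with bounded energy change per step forgets its initial state (Theorem~\ref{thm:forget}).
\end{enumerate}
The first two results hold with probability arbitrarily close to one, for any given noise variance, and within the weight constraints of \citet{salvador2026}. They use designed weights, an input-independent initial state of large amplitude, and inputs that alternate in step with the medium.

\section{Noisy Spatial Computing Model}\label{sec:model}

We consider a SpatialRNN with a single lossless block. Its state $z_t=(\psi_t,\chi_t)\in\R^{2n}$ consists of the current field and a stored copy of the previous field, and it evolves by
\begin{equation}\label{eq:model}
\begin{cases}
h_t=\tanh\big(\Sigma B^\top\psi_t+W_xx_t+\sigma\zeta_t\big),\\
z_{t+1}=\big(\overline W\psi_t-\chi_t+Bh_t,\ \psi_t\big)+\sigma\xi_t .
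\end{cases}
\end{equation}
Here, $x_t\in\R^d$ is the input, $\overline W$ is symmetric with $\|\overline W\|_2<2$, $B\in\R^{n\times n}$, and $\Sigma$ is diagonal. The vectors $\zeta_t\in\R^n$ and $\xi_t\in\R^{2n}$ are independent standard Gaussians, and $\sigma>0$ is the noise level. The free medium ($B=0$, $\sigma=0$) conserves the positive-definite energy
\[
\mathcal E(\psi,\chi)=|\psi|^2+|\chi|^2-\psi^\top\overline W\chi .
\]
We take Jacobians $\partial z_t/\partial z_{t'}$ with the inputs and the noise held fixed, and measure their norms and singular values with respect to $\sqrt{\mathcal E}$.

\begin{remark}
The derivative of $Bh_t$ with respect to $\psi_t$ is symmetric. Each step of \eqref{eq:model} is therefore invertible, symplectic, and volume preserving, which is what we mean by \textit{lossless}. The energy $\mathcal E$ need not be conserved, because the neurons can do work on the medium.
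\end{remark}

\subsection{String Networks}
We call \eqref{eq:model} a \textit{string network} if $n=N-1$ for an odd prime $N$, the medium is given by $(\overline W\psi)_j=\psi_{j-1}+\psi_{j+1}$ with zero boundary values, and
\begin{equation}\label{eq:frozen}
\|\overline W\|_2+\|B\|_2\,\|\Sigma B^\top\|_2<2 .
\end{equation}
This medium is the St\"ormer--Verlet discretization of the one-dimensional wave equation at unit Courant number, and $\|\overline W\|_2=2\cos(\pi/N)$. Inequality \eqref{eq:frozen} is the frozen-time stability condition of \citet{salvador2026}.

We group time into \textit{periods} of $N$ steps. A \textit{signal} is a deterministic sequence $\theta_p\in\{0,\pm1\}^d$, presented as
\[
x_{Np}=(-1)^p\theta_p,\qquad x_t=0\quad\text{if }N\nmid t .
\]
Thus $\theta_p=0$ means that the neurons receive pure noise padding. It is convenient to label the starting time as $t_0=NT_0$, where the integer $T_0$ also sets the initial amplitude.

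\subsection{Reduction to Sign Networks}
Our first tool shows that a string network can carry, on top of a growing wave, any network of integrators with sign nonlinearities and skew-symmetric coupling. All of the noise is absorbed into a tolerance on the switching thresholds.

\begin{proposition}[Resonant reduction]\label{prop:reduction}
Fix $\sigma>0$, $r\ge2$, a skew-symmetric $\Omega\in\R^{r\times r}$ with $r'$ nonzero entries above the diagonal, $\varsigma\in\{0,\pm1\}^r$, $\bar v,u_0\in\R^r$, and $\Gamma\in\R^{r\times d}$. For every prime $N\ge2(r+r')+d+9$, there are a string network, a matrix $R$, and, for each $T_0$, an initial state of norm $O(T_0)$ with the following property. For every signal, with probability $1-O(1/T_0)$ uniformly in the signal, there is a Lipschitz path $u:[T_0,\infty)\to\R^r$ with $u(T_0)=T_0u_0$ and
\begin{equation}\label{eq:sign}
\dot u=\Omega\diag(\varsigma)\,s+\bar v+\Gamma\theta_{\lfloor\tau\rfloor},\qquad
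s(\tau)\in[-1,1]^r,\qquad s_i(\tau)=\sgn u_i(\tau)\ \text{ if }|u_i(\tau)|>\tau^{2/3},
\end{equation}
such that:
\begin{enumerate}[leftmargin=*]
\item $|Rz_{Np}-u(p)|\le p^{2/3}$ for every even $p\ge T_0$.
\item Let $t>t'\ge t_0$. Suppose that, for each $i$ with $\varsigma_i\ne0$, the set $\{\tau\in[t'/N,t/N]:|u_i(\tau)|\le\tau^{2/3}\}$ is covered by $J\ge0$ intervals, on each of which $u_i$ is monotone with speed at least $\eta>0$. Then
\[
\log\big\|(\partial z_t/\partial z_{t'})^{\pm1}\big\|\le C_\eta J\log t+C/T_0 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{apx:reduction}. A growing wave saturates the $i$th neuron at all but one step of each period, and at that step the neuron reads $u_i$. Eight further neurons, which are always saturated, sustain the wave.
\end{proof}

\section{Long-Term Memory and Computation under Noise}

\subsection{Retention with Stable Gradients}
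We begin with a noise-padded recall task in which the padding never ends.

\begin{theorem}[Unlimited retention]\label{thm:retain}
Let $d\ge1$, $\sigma>0$, and let $N\ge7d+9$ be prime. There are a string network with $N-1$ sites and a matrix $R$ with the following property. For every $\delta>0$ and all sufficiently large $T_0$, there is an initial state such that, for every cue $w\in\{\pm1\}^d$, the signal that equals $w$ for $T_0\le p<2T_0$ and vanishes afterwards gives, with probability at least $1-\delta$:
\begin{enumerate}[leftmargin=*]
\item $\sgn(Rz_{Np})=w$ for every even $p\ge2T_0$;
\item all singular values of $\partial z_t/\partial z_{t'}$ lie in $[1-\delta,1+\delta]$, for all $t>t'\ge2NT_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduction}, with $u_0=\bar v=0$, to $d$ uncoupled copies of
\[
\dot u_1=s_2+2\theta,\qquad \dot u_2=s_1+2\theta .
\]
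Each copy has $\Omega_{21}=-\Omega_{12}=1$ and $\varsigma=(1,-1)$, so $r=2d$ and $r'=d$. Consider a copy with cue bit $w_l$. During the cue, $w_l\dot u_i\ge1$ whatever the values of $s$. Afterwards, $w_l\dot u_i=1$ as long as both $w_lu_1$ and $w_lu_2$ exceed $\tau^{2/3}$. Hence $w_lu_i(\tau)\ge\tau-T_0\ge\tau/2>\tau^{2/3}$ for all $\tau\ge2T_0$. Keeping one row of $R$ for each copy gives the first claim. The second follows from part 2 of the proposition with $J=0$.
\end{proof}

Robust storage therefore does not force gradients to vanish in a lossless network. The result of \citet{bengio1994} does not apply, because the cue is stored in a direction of escape and not in an attractor.

\subsection{Universal Computation}
The latch of Theorem~\ref{thm:retain} holds a fixed number of bits, and its variables never change sign after the cue. To keep accepting and processing information, a network must cross its noisy thresholds infinitely often and resolve ever finer features of its state.

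A \textit{stack machine} has a finite control and finitely many stacks over a finite alphabet. Each stack initially holds only a bottom symbol, which is never removed. At step $k\ge1$, the machine reads an input $w_k\in\{\pm1\}$ and its top symbols. It then updates its control, emits $o_k\in\{\pm1\}$, and pushes, pops, or leaves unchanged each stack. Since two stacks implement a tape, these machines simulate multitape Turing machines with constant slowdown.

\begin{theorem}[Universal computation]\label{thm:turing}
For every stack machine and every $\sigma>0$, there are a string network with scalar input, a row vector $R$, a perfect square $\Lambda$, and a constant $C$ with the following property. For every $\delta>0$ and all sufficiently large $T_0$, there is an initial state such that, for every infinite input sequence $w_1,w_2,\ldots$, the signal
\[
\theta_p=w_k\quad\text{for }T_k\le p<\tfrac32T_k,\qquad T_k:=2\Lambda^{k-1/2}T_0\quad(k\ge1),
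\]
with $\theta_p=0$ at all other times, gives, with probability at least $1-\delta$:
\begin{enumerate}[leftmargin=*]
\item $\sgn(Rz_{NT_{k+1}})=o_k$ for every $k\ge1$;
\item all singular values of $\partial z_t/\partial z_{t'}$ lie in $[e^{-C\log^2t},e^{C\log^2t}]$, for all $t>t'\ge t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{apx:double}--\ref{apx:turing}. We first ignore skew-symmetry and build a sign network in which a spiral clock triggers one machine step per turn and enlarges all registers by a factor $\Lambda$. We then restore skew-symmetry by replacing each neuron with a pair of opposite sign. This introduces dual variables, which expand wherever the original network contracts. For large $\Lambda$, every contraction needed by the machine is only a contraction relative to the clock, so the dual variables stay at the level of the switching tolerance.
\end{proof}

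The network does not depend on $\delta$, on the input, or on the length of the computation. In particular, applying the theorem to a universal machine gives a single noisy lossless network that is Turing complete.

\section{Limits on Long-Term Memory}
The constructions above are slow and use growing energy. We now show that both features reflect general constraints.

\begin{proposition}[Logarithmic capacity]\label{prop:capacity}
Let \eqref{eq:model} start from a deterministic state, with random inputs independent of the noise. After $T\ge1$ steps, the mutual information between the inputs and the state is at most $2n\log T+C$, where $C$ depends only on the weights and $\sigma$.
\end{proposition}
\begin{proof}
The state is the free evolution of the initial state plus $T$ terms with uniformly bounded second moments. Its covariance is thus $O(T^2)$, and its differential entropy is at most $2n\log T+C$. Its entropy given the inputs is at least that of the last noise vector.
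\end{proof}

A machine that stores data and replays it on command holds a number of bits proportional to $k$ after $k$ steps. By Fano's inequality, no fixed network of the form \eqref{eq:model} can reliably complete those steps before time $e^{ck}$, for some $c>0$ and all large $k$. Theorem~\ref{thm:turing} thus attains the optimal order of capacity, $\Theta(\log T)$ bits in $T$ steps.

The next result is not restricted to SpatialRNNs.

\begin{theorem}[Forgetting under bounded energy exchange]\label{thm:forget}
Let $z_{t+1}=f_t(z_t)+\sigma\xi_t$ in $\R^D$, where $\sigma>0$, the $\xi_t$ are independent standard Gaussians, and each $f_t$ is a volume-preserving homeomorphism. Suppose that, for some positive-definite quadratic form $\mathcal E$, reference path $\bar z_t$, and constant $E_0$,
\begin{equation}\label{eq:power}
\big|\mathcal E(f_t(z)-\bar z_{t+1})-\mathcal E(z-\bar z_t)\big|\le E_0\qquad\text{for all }z,t .
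\end{equation}
Then the total variation distance between the laws of $z_t$ from any two initial states tends to zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:forget}. The proof adapts the logarithmic estimate of \citet{nash1958}. It needs no bound on the derivatives or displacements of $f_t$.
\end{proof}

Theorem~\ref{thm:forget} covers every orthogonal linear recurrence, with arbitrary input-dependent transitions and offsets, as well as every norm-preserving and volume-preserving nonlinear one. In these models, no decoder can retain an advantage in identifying the initial state, even if it knows all subsequent inputs. Perfectly conditioned gradients alone therefore do not give an infinite context window. Our networks avoid \eqref{eq:power} because their neurons do work in proportion to the amplitude of the wave.

\section{Conclusion}
We have shown that a resonant wave medium gives a finite set of noisy $\tanh$ neurons an infinite context window and the power of a Turing machine, without dissipation. Growth of the signal plays the role usually assigned to attractors. It corrects errors in relative terms while every step remains exactly reversible.

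\textbf{Related work.}
The closest results are the impossibility theorems of \citet{maass1998,maass1999} and \citet{aharonov1996}. They do not cover a medium whose amplitude can grow without bound. Storing a sign in a diverging scalar, as in $z\mapsto z+\tanh z$, is an elementary idea related to the memory cell of \citet{hochreiter1997}, but this map does not preserve volume. Neutral gradient modes arising from oscillations and symmetries are studied by \citet{park2023} and \citet{mo2026}. Universal computation is known for noiseless conservative systems \citep{moore1990,tao2017}, for noiseless flows with piecewise-constant velocity \citep{asarin1995}, and for nonconservative systems under bounded perturbations \citep{graca2008}. Under random faults, it is known for infinite cellular automata \citep{gacs1986} and for chemical networks that slow down to make their error probabilities summable \citep{soloveichik2008}. We know of no earlier universality theorem for a finite-dimensional volume-preserving system under additive Gaussian noise.

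Several ingredients of our proof are classical. The stack encoding follows \citet{siegelmann1995}, and the history register follows \citet{bennett1973}. Embedding a nonconservative system in a conservative one by doubling goes back to \citet{bateman1931}; see also \citet{galley2013}. Averaging a resonantly kicked oscillator is familiar from \citet{zaslavsky1986}. Nash-type estimates for divergence-free drifts in continuous time are developed by \citet{seregin2012}.

\textbf{Limitation.}
Our positive results concern what the architecture can represent, and we do not show that training finds these weights. They require exact weights, a nonlocal coupling matrix $B$, and an unbounded dynamic range. They also start from a nonzero state, whereas \citet{salvador2026} initialize the medium at rest. During universal computation, we prove only quasi-polynomial gradient bounds.

\textbf{Future work.}
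We do not know whether resonance is necessary, and in particular whether almost every medium $\overline W$ forgets under noise padding. It would also be useful to decide whether a machine using space $S$ can be simulated in time $2^{O(S)}$, regardless of its number of steps.

\section*{Broader Impact Statement}
This work is theoretical, and we see no direct societal risks. Our constructions consume increasing amounts of energy and should not be read as evidence of efficiency in physical hardware.

\appendix
\section{Proofs of the Main Results}
In Appendices~\ref{apx:reduction}--\ref{apx:turing}, constants may depend on the network and on $\sigma$, but not on time, the signal, or $T_0$. We take $T_0$ large throughout.

\subsection{Proof of the Resonant Reduction}\label{apx:reduction}

\textbf{Free waves.}
The matrix $\overline W$ has orthonormal eigenvectors $e_m$ with eigenvalues $2\cos\omega_m$, where $\omega_m=\pi m/N$ and $1\le m<N$. Since $N$ is prime,
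\begin{equation}\label{eq:prime}
|\sin(j\omega_m)|\ge\sin(\pi/N)\qquad\text{whenever }N\nmid j .
\end{equation}
Let $V$ be the span of the $e_m$ with $m$ odd. All columns of $B$ will lie in $V$, so the component of the state in $V^\perp$ does not affect the neurons.

Let $\mathcal W$ be the space of sequences $\phi:\mathbb Z\to V$ with $\phi(t+1)+\phi(t-1)=\overline W\phi(t)$, normed by $\|\phi\|=\max_t|\phi(t)|$. Every such wave satisfies $\phi(t+N)=-\phi(t)$. For $f\in V$, the wave
\[
(\mathcal G_\ell f)(t)=\sum_m\frac{\sin(\omega_m(t-\ell))}{\sin\omega_m}\,(e_m\cdot f)\,e_m
\]
equals $0$ at time $\ell$ and $f$ at time $\ell+1$.

Let $\phi_t\in\mathcal W$ be the wave whose values at times $t$ and $t-1$ are the projections of $\psi_t$ and $\chi_t$ onto $V$. Write $t=Np+\ell$ with $0\le\ell<N$, and call $\ell$ the \textit{phase}. Because $\tanh$ is odd, \eqref{eq:model} becomes
\begin{equation}\label{eq:wave}
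\phi_{t+1}=\phi_t+\mathcal G_\ell B\tilde h_t+\tilde\xi_t,\qquad
\tilde h_t=\tanh\big(\Sigma B^\top\phi_t(\ell)+\mathbf 1_{\ell=0}W_x\theta_p+(-1)^p\sigma\zeta_t\big),
\end{equation}
where the $\tilde\xi_t$ are independent centered Gaussian waves with bounded covariances.

We specify each neuron by its column of $B$ and a sign in $\{0,\pm1\}$. The matrix $\Sigma$ is $\varepsilon$ times the diagonal matrix of signs. We choose $\varepsilon>0$ after $B$, small enough for \eqref{eq:frozen}. The construction uses at most $r+d+8\le n$ neurons, and the remaining ones have zero column and zero sign.

\textbf{Computing and input neurons.}
Choose distinct odd indices different from $1$: an index $m(i)$ for each $i\le r$, and an index $m(i,j)$ for each $i<j$ with $\Omega_{ij}\ne0$. This is possible because $(N-1)/2\ge1+r+r'$. With sums restricted to these pairs, set
\begin{align*}
b_i&=e_{m(i)}+\sum_{j>i}\frac{\Omega_{ij}\sin\omega_{m(i,j)}}{\sin((i-j)\omega_{m(i,j)})}\,e_{m(i,j)}+\sum_{j<i}e_{m(j,i)},\\
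P(t)&=\cos(\omega_1t)\,e_1+\sum_i\sin(\omega_{m(i)}(t-i))\,e_{m(i)} .
\end{align*}
Define $U:\mathcal W\to\R^r$ by $(U\phi)_i=b_i\cdot\phi(i)$. Two distinct vectors $b_i,b_j$ share at most the mode assigned to their pair. It follows that
\begin{equation}\label{eq:U}
UP=0,\qquad (U\mathcal G_jb_j)_i=\Omega_{ij},\qquad b_i\cdot P(\ell)\ne0\quad\text{for every phase }\ell\ne i .
\end{equation}
For each $i$ with $\varsigma_i\ne0$, we include a \textit{computing neuron} with column $b_i$ and sign $\varsigma_i$.

By \eqref{eq:prime}, $U\mathcal G_0e_{m(i)}$ is a nonzero multiple of the $i$th basis vector, so $U\mathcal G_0:V\to\R^r$ is onto. Let $\bar h=\mathbb E\tanh(1+\sigma Z)>0$, where $Z$ is a standard Gaussian. Choose $f_0,\bar f,g_1,\ldots,g_d\in V$ such that $U\mathcal G_0f_0=u_0$, $U\mathcal G_0\bar f=\bar v$, and $\bar h\,U\mathcal G_0g_l$ is the $l$th column of $\Gamma$. The $l$th \textit{input neuron} has column $g_l$ and sign $0$, and it receives the $l$th input coordinate with weight $1$. All other entries of $W_x$ vanish.

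\textbf{Pump neurons.}
For $a\in\{1,2\}$, put $L_a^\pm=e_{m(a)}\pm\frac12\sin(\pi/N)e_1$. By \eqref{eq:prime}, the numbers $L_a^+\cdot P(\ell)$ and $L_a^-\cdot P(\ell)$ are nonzero and have the same sign when $\ell\ne a$. When $\ell=a$, they are respectively positive and negative.

Choose $\varrho>0$ such that these numbers, and the numbers $b_i\cdot P(\ell)$ with $\ell\ne i$, keep their signs and at least half their sizes when $P$ is replaced by any wave within distance $\varrho$. Set
\begin{align*}
C_0&=\|\mathcal G_0f_0\|+\|\mathcal G_0\bar f\|+\sum_i\|\mathcal G_ib_i\|+\sum_l\|\mathcal G_0g_l\|,\qquad A=2C_0/\varrho,\\
Q&=AP+\mathcal G_0\bar f-\sum_i\sum_{\ell\ne i}\varsigma_i\sgn(b_i\cdot P(\ell))\,\mathcal G_\ell b_i .
\end{align*}
Comparing values at times $1$ and $2$ gives $Q=\mathcal G_1f_1+\mathcal G_2f_2$, with $f_1=Q(2)$ and $f_2=-Q(1)$.

For $a\in\{1,2\}$ and $\alpha,\alpha'\in\{\pm1\}$, include a \textit{pump neuron} with column $A'L_a^\alpha+\alpha'f_a/4$ and sign $\alpha\alpha'$. Take $A'$ so large that, whenever $\|\phi-P\|\le\varrho$, the inner product of this column with $\phi(\ell)$ has the sign of $L_a^\alpha\cdot P(\ell)$ and is bounded away from zero. When saturated, the four neurons with index $a$ exert at phase $\ell$ the force
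\[
\sum_{\alpha,\alpha'}\alpha\alpha'\big(A'L_a^\alpha+\alpha'f_a/4\big)\sgn(L_a^\alpha\cdot P(\ell))=\mathbf 1_{\ell=a}\,f_a .
\]
The pump thus adds $Q$ to the wave in each period. The initial state is the one in $V\times V$ with $\phi_{t_0}=T_0(AP+\mathcal G_0f_0)$.

\textbf{Control of the noise.}
The outputs of the input neurons do not depend on the state, and their mean in \eqref{eq:wave} is $\mathbf 1_{\ell=0}\bar h\theta_p$. Let $S_t$ be the sum, from time $t_0$ to $t-1$, of the waves $\tilde\xi$ and of the centered contributions of the input neurons. Its increments are independent, centered, and uniformly sub-Gaussian. For large $C$, each of the inequalities
\begin{equation}\label{eq:good}
|\zeta_t|\le C\sqrt{\log t},\qquad \|S_t-S_{t'}\|\le C\sqrt{(t-t')\log t}\qquad(t\ge t'\ge t_0)
\end{equation}
fails with probability $O(t^{-3})$. They therefore hold simultaneously with probability $1-O(1/T_0)$, and we work on this event.

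We claim that $\|\phi_t-(At/N)P\|\le\varrho At/N$ for all $t\ge t_0$. Suppose that this holds at every time $t'<t$. At those times, the pump neurons, and each computing neuron $i$ at phases other than $i$, have preactivations of size at least $ct'$. Their outputs are within $O(e^{-ct'})$ of their saturated values. Write the output in \eqref{eq:wave} of computing neuron $i$ at time $Np+i$ as $\varsigma_i\tilde s_{i,p}$. Summing \eqref{eq:wave} and using the definition of $Q$, we obtain for $t=Np+\ell$
\begin{equation}\label{eq:sum}
\phi_t=\phi_{t_0}+\sum_{p'=T_0}^{p-1}\Big(AP+\mathcal G_0\bar f+\sum_i\varsigma_i\tilde s_{i,p'}\mathcal G_ib_i+\bar h\sum_l\theta_{p',l}\mathcal G_0g_l\Big)+S_t+O(1).
\end{equation}
Thus $\|\phi_t-(At/N)P\|\le C_0t/N+O(\sqrt{t\log t})$. Since $C_0=\varrho A/2$, the claim follows by induction.

\textbf{The path $u$.}
Put $\tilde u_{i,p}=(U\phi_{Np+i})_i$. For $\varsigma_i\ne0$ we have
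\begin{equation}\label{eq:out}
\tilde s_{i,p}=\tanh\big(\varepsilon\tilde u_{i,p}+O(\sqrt{\log p})\big).
\end{equation}
On $[p,p+1)$, set $s_i=\sgn\tilde u_{i,p}$ if $|\tilde u_{i,p}|\ge\sqrt p$, and $s_i=\tilde s_{i,p}$ otherwise. The differences from $\tilde s_{i,p}$ are $O(e^{-c\sqrt p})$ and hence summable. Define $u$ by integrating the differential equation in \eqref{eq:sign}. Coordinates of $s$ with $\varsigma_i=0$ do not enter that equation, and we set them equal to $\sgn u_i$.

Applying $U$ to \eqref{eq:sum} and using \eqref{eq:U} gives
\begin{equation}\label{eq:track}
U\phi_t=u(t/N)+US_t+O(1).
\end{equation}
The last two terms are $O(\sqrt{t\log t})$. Therefore $|u_i(\tau)|>\tau^{2/3}$ implies that $\tilde u_{i,\lfloor\tau\rfloor}$ has the same sign and has size at least $\sqrt\tau$. This proves \eqref{eq:sign}. If $2N$ divides $t$, then $U\phi_t=Rz_t$ for a fixed matrix $R$, so \eqref{eq:track} also proves part 1.

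\textbf{Jacobians.}
Let $D_t$ be the diagonal matrix of activation slopes, and put $W_t=\overline W+BD_t\Sigma B^\top$. The one-step Jacobian and its inverse are
\[
\begin{pmatrix}W_t&-I\\ I&0\end{pmatrix},\qquad\begin{pmatrix}0&I\\-I&W_t\end{pmatrix}.
\]
Both are isometries when $D_t\Sigma=0$. Hence $\log\|(\partial z_t/\partial z_{t'})^{\pm1}\|\le C\sum_{t'\le j<t}\|D_j\Sigma\|$.

The slopes of the pump neurons, and of the computing neurons outside their own phases, contribute $O(1/T_0)$ to this sum. By \eqref{eq:out}, so do the slopes of computing neuron $i$ at the times $\tau=p+i/N$ with $|u_i(\tau)|>\tau^{2/3}$.

Now consider one of the $J$ intervals, intersected with $[t'/N,t/N]$. Among the $p$ with $p+i/N$ in this interval, let $p_*$ minimize $|\tilde u_{i,p}|$. By \eqref{eq:good} and \eqref{eq:track},
\[
2|\tilde u_{i,p}|\ge|\tilde u_{i,p}-\tilde u_{i,p_*}|\ge\eta|p-p_*|-C\sqrt{|p-p_*|\log t}-C\ge\tfrac\eta2|p-p_*|-C_\eta\log t .
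\]
The corresponding slope is at most $\min\{1,\exp(-c\eta|p-p_*|+C_\eta\log t)\}$. These bounds sum to at most $C_\eta\log t$, which proves part 2.\qed

\subsection{Doubling of Switching Networks}\label{apx:double}
A \textit{switching network} is a system
\begin{equation}\label{eq:primal}
\dot y=\sum_jv_j\sgn(a_j\cdot y)+v_0+v_{\rm in}\theta(\tau),\qquad|\theta|\le1,
\end{equation}
with finitely many arbitrary vectors $a_j,v_j$. Its \textit{double with tolerance $\delta$} is
\begin{equation}\label{eq:double}
\dot y=\sum_jv_j\frac{s_j^++s_j^-}2+v_0+v_{\rm in}\theta,\qquad
\dot q=-\sum_ja_j\frac{s_j^+-s_j^-}2,\qquad u_j^\pm=a_j\cdot y\pm v_j\cdot q,
\end{equation}
where $s_j^\pm\in[-1,1]$ equals $\sgn u_j^\pm$ whenever $|u_j^\pm|>\delta$. Differentiating shows that the variables $u_j^\pm$ obey a differential equation of the form \eqref{eq:sign}, with
\begin{equation}\label{eq:skew}
\varsigma_{(j,\alpha)}=\alpha,\qquad\Omega_{(i,\alpha),(j,\alpha')}=\tfrac12\big(\alpha'\,a_i\cdot v_j-\alpha\,a_j\cdot v_i\big).
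\end{equation}
This matrix $\Omega$ is skew-symmetric.

We say that a solution $y^*$ of \eqref{eq:primal} on a compact interval is \textit{$\eta$-regular} if the interval contains at most $1/\eta$ disjoint closed \textit{windows}, each assigned to one neuron, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|a_j\cdot y^*|\ge\eta$ outside the interiors of the windows of neuron $j$;
\item in each window of neuron $j$, the function $a_j\cdot y^*$ changes sign and has derivative $\gamma+\kappa\sgn(a_j\cdot y^*)$, where $\kappa=a_j\cdot v_j$ and $\gamma$ is a constant with $|\gamma|-|\kappa|\ge\eta$.
\end{enumerate}
In such a window, $a_j\cdot y^*$ approaches zero at speed $|\gamma|-\kappa$. A small perturbation $\Delta y$ increases the time spent with positive sign by $(a_j\cdot\Delta y)/(|\gamma|-\kappa)$. The derivative $M$ of the flow along $y^*$ is therefore the ordered product, over the windows, of
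\begin{equation}\label{eq:salt}
I+\frac{2v_ja_j^\top}{|\gamma|-\kappa},\qquad\text{whose inverse transpose is}\qquad I-\frac{2a_jv_j^\top}{|\gamma|+\kappa}.
\end{equation}

\begin{lemma}[Stability of the double]\label{lem:double}
Let $y^*$ be $\eta$-regular. Let $(y,q)$ solve \eqref{eq:double} on the same interval and with the same $\theta$, with $y$ initially equal to $y^*$ and $q$ initially equal to $q_0$. If $\delta+|q_0|$ is sufficiently small, then
\[
|y-y^*|+|q|=O(\delta+|q_0|)\ \text{ throughout},\qquad q_{\rm end}=M^{-\top}q_0+O(\delta).
\]
Moreover, $u_j^\pm$ is monotone with speed at least $\eta$ in each window of neuron $j$, and $|u_j^\pm|\ge\eta/2$ elsewhere. The constants and the smallness threshold depend only on the network and $\eta$.
\end{lemma}
\begin{proof}
Take $\delta<\eta/2$. By continuity, we may argue under the assumption $|u_j^\pm-a_j\cdot y^*|\le\eta/2$, since the bounds obtained below improve on it. Outside the windows all signs are correct, so $y-y^*$ and $q$ are constant.

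Consider a window of neuron $j$, and drop the index $j$. All other signs are correct there. Replacing $(a,v)$ by $(-a,-v)$ if necessary, assume that $\gamma>0$. From \eqref{eq:double},
\[
\dot u^+=\gamma+\kappa s^-,\qquad\dot u^-=\gamma+\kappa s^+ .
\]
Let $E$ be the value of $|y-y^*|+|q|$ at the start of the window. The three functions $u^+$, $u^-$, and $a\cdot y^*$ increase at speed at least $\eta$. They initially differ by $O(E)$ and move in parallel until one of them reaches $-\delta$. Within a further time $O(E+\delta)$, all three exceed $\delta$. The error thus grows by $O(E+\delta)$ in the window. As the number of windows is bounded, this proves everything except the formula for $q_{\rm end}$.

Let $\bar q$ be the value of $q$ at the start of the window, and let $\tau^\pm$ be the zero of $u^\pm$. We have $s^\pm(\tau)=\sgn(\tau-\tau^\pm)$ whenever $|\tau-\tau^\pm|>\delta/\eta$. Suppose that $\tau^+\le\tau^-$. Then $q=\bar q$ until time $\tau^+-\delta/\eta$, so $u^-(\tau^+)=-2v\cdot\bar q+O(\delta)$. After time $\tau^++\delta/\eta$, we have $\dot u^-=\gamma+\kappa$. Hence
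\[
\tau^--\tau^+=\frac{2v\cdot\bar q}{\gamma+\kappa}+O(\delta).
\]
Exchanging the roles of $u^+$ and $u^-$ gives the same formula when $\tau^-\le\tau^+$. The change of $q$ in the window is $-a(\tau^--\tau^+)+O(\delta)$. Up to $O(\delta)$, the window therefore acts on $q$ by the second matrix in \eqref{eq:salt}. Composing over the windows completes the proof.
\end{proof}

\subsection{An Invertible Circuit for a Stack Machine}
A \textit{unit} is a map $X\mapsto X+g\,(f\cdot X+\beta)_+$ with $1+f\cdot g>0$. It is a ReLU version of a planar flow \citep{rezende2015}. A \textit{circuit} is a finite composition of units. It is \textit{regular} on a set if no argument $f\cdot X+\beta$ vanishes when the circuit is evaluated at a point of that set.

\begin{lemma}[Simulation with decaying errors]\label{lem:circuit}
For every stack machine, there are a compact set $\mathcal K$, a circuit $F$ regular on $\mathcal K$, a point $\hat X_0\in\mathcal K$, a number $\lambda\ge9$, and coordinates labeled ``in'' and ``out'' with the following property. Let $e_{\rm in}$ be the basis vector of the input coordinate, and suppose that for $0\le k<K$,
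\begin{equation}\label{eq:pseudo}
\hat X_{k+1}=F(\hat X_k)+\vartheta_ke_{\rm in}+\epsilon_k,\qquad|\vartheta_k-w_{k+1}|\le\tfrac1{16},\qquad|\epsilon_k|\le\tfrac1{16}(2\lambda)^{-k}.
\end{equation}
Then $\hat X_k\in\mathcal K$ and $o_kF(\hat X_k)_{\rm out}\ge3/4$ for $1\le k\le K$. Moreover, for every $\Lambda>0$, the map $\Lambda F$ agrees near $\mathcal K$ with a circuit that is regular on $\mathcal K$.
\end{lemma}
\begin{proof}
Give the machine an idle step $0$, which ignores its input. Number the control states by integers and the stack symbols by $1,\ldots,A_0$, and put $\lambda=8A_0+1$. Encode a stack with symbols $d_0,d_1,\ldots$, listed from the top, by $\sum_id_i\lambda^{-i}\in[d_0,d_0+\frac18]$.

We use one coordinate for each stack, and one each for the control, input, output, and history. Define $\mathcal K$ by requiring that the stack, control, and input coordinates lie within $\frac14$ of a stack symbol, a control state, and $\pm1$, respectively, and that $|X_{\rm out}|\le2$ and $|X_{\rm hist}|\le\frac14$. Thus $\mathcal K$ is a disjoint union of boxes, one for each transition. Let $\hat X_0$ encode the initial configuration, with input $1$ and with output and history $0$.

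Consider a transition that reads $w$, emits $o$, and changes the control from $j$ to $j'$. On its box, we require $F$ to act on a coordinate with value $Z$ as follows:
\[
\begin{array}{ll@{\qquad\quad}ll}
\text{control:}&Z\mapsto j'+(Z-j)/\lambda,&\text{push }d_0:&Z\mapsto d_0+Z/\lambda,\\
\text{input:}&Z\mapsto(Z-w)/\lambda,&\text{pop }d_0:&Z\mapsto\lambda(Z-d_0),\\
\text{output:}&Z\mapsto o+Z/\lambda,&\text{unchanged stack:}&Z\mapsto Z .
\end{array}
\]
All of these maps are affine and increasing. We realize them in three stages.

First, add to $X_{\rm hist}$ a label in $\{1,\ldots,L\}$ that identifies the box. A mixed-radix label is a sum of piecewise-linear functions of individual coordinates, which are constant near each box and have their kinks in the gaps. Its addition is a regular circuit whose units satisfy $f\cdot g=0$.

Second, we show how to apply $Z\mapsto\alpha Z+\beta$, with $\alpha>0$, exactly when the label is at least $\ell$. Put $Y=A_1(X_{\rm hist}-\ell+\frac12)$, so that $|Y|\ge A_1/4$, and apply successively
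\[
Z\mapsto Z+(\alpha-1)(Z+Y)_+,\qquad Z\mapsto Z-(\alpha-1+\beta)Y_+,\qquad Z\mapsto Z+\beta(Y+1)_+ .
\]
For large $A_1$, these units are regular and have the required effect. Let $\Phi_\ell$ be the map required on this coordinate for label $\ell$, taking the identity for $\ell=0$ and for unused labels. Applying the construction to $\Phi_\ell\circ\Phi_{\ell-1}^{-1}$ for $\ell=1,\ldots,L$ realizes the table.

Third, divide $X_{\rm hist}$ by $8(L+1)$. The same three units, with $Y$ a large positive constant, perform this rescaling. They also realize multiplication of each coordinate by $\Lambda$, which gives the last claim.

It remains to check \eqref{eq:pseudo} by induction. Suppose that all transitions so far have been the correct ones. When $\epsilon_k$ is added, each stack has height at most $k+1$. Subsequent pushes divide its error by $\lambda$ and pops multiply it by $\lambda$. Since the bottom symbol is never removed, the error is amplified by at most $\lambda^k$. The total error in a stack coordinate is therefore at most $\frac1{16}\sum_k2^{-k}=\frac18$.

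The control and input coordinates are within $\frac1{4\lambda}+\frac18<\frac14$ of their correct values. We also have $|X_{\rm hist}|\le\frac18+\frac1{16}$ and $|X_{\rm out}|\le1+\frac29+\frac1{16}$. The next point thus lies in the correct box. Finally, $|F(\hat X_k)_{\rm out}-o_k|\le\frac29$.
\end{proof}

\subsection{An Expanding Clock}\label{apx:clock}
Fix the objects of Lemma~\ref{lem:circuit}, and choose a perfect square $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\Lambda\ge(2\lambda)^3,\qquad\Lambda\ge\max_{\mathcal K}\|(DF)^{-1}\|_2 .
\end{equation}
Let $(f_j,g_j,\beta_j)$ be the units, in order, of a regular circuit for $\Lambda F$. We build a switching network with state $y=(m,c,X)$ that executes this circuit during the time interval $[1,\Lambda]$.

\textbf{Clock.}
Choose $\mu\in(0,1)$ with $(1+\mu)/(1-\mu)=\Lambda^{1/4}$, and let $m\in\R^2$ obey
\[
\dot m_1=\mu\sgn m_1-\sgn m_2,\qquad\dot m_2=\sgn m_1+\mu\sgn m_2 .
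\]
Let $m^*$ be the solution with $m^*(1)=(\mu,\mu)$. It turns counterclockwise, since $\det(m,\dot m)\ge(1-\mu)|m|_1$. Each quarter turn multiplies $|m|_1$ by $\Lambda^{1/4}$, and $|m^*(\tau)|_1=2\mu\tau$. Hence
\[
m^*(\sqrt\Lambda\,\tau)=-\sqrt\Lambda\,m^*(\tau).
\]
The first switch occurs at time $1/(1-\mu)$. For $1<\tau'<1/(1-\mu)$, consider the \textit{timing neuron} $\sgn\det(m^*(\tau'),m)$. Along $m^*$, it equals $\sgn(\tau-\tau')$ on $[1,\sqrt\Lambda]$, and it takes the opposite value at time $\sqrt\Lambda\,\tau$.

\textbf{Pulses.}
Choose increasing times $\tau_j'\in(1,1/(1-\mu))$, one for each unit. For constants $H$ and $S$ specified below, define on $[1,\sqrt\Lambda]$
\[
c_j^*(\tau)=\max\{-H\tau,\ \beta_j-S|\tau-\tau_j'|\}.
\]
To choose $H$, take a bounded convex set containing all intermediate values of the circuit on $\mathcal K$, with each bias perturbed by at most $1$. Enlarge it to contain the final values shifted by $\Lambda\vartheta e_{\rm in}$ for all $|\vartheta|\le2$. Let $H-2$ exceed every $|\beta_j|$ and every $|f_j\cdot X|$ on this set. Then take $S>H$ so large that the triangular pulses $c_j^*(\tau)+H\tau$ have disjoint supports inside $(1,1/(1-\mu))$.

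The derivative of each pulse is a linear combination of the three timing neurons at its corners. We define $\dot c_j$ to be $-H$ plus this combination. During the second half turn the pulse is inverted. Thus $c_j^*\le-H\tau$ on $[\sqrt\Lambda,\Lambda]$, and $c^*(\Lambda)=\Lambda c^*(1)$.

\textbf{Gates.}
The registers obey
\[
\dot X=\sum_j\frac{S\,g_j}{2+f_j\cdot g_j}\;\frac{1+\sgn(c_j+f_j\cdot X)}2+\sqrt\Lambda\,\theta\,e_{\rm in}.
\]
Consider inputs $\theta$ supported in $[\frac32\sqrt\Lambda,\frac72\sqrt\Lambda]$, and put $\vartheta=\Lambda^{-1/2}\int\theta\,d\tau$. By the choice of $H$, gate $j$ can open only during its own pulse.

Let $Z=f_j\cdot X+\beta_j$ just before that pulse. If $Z<0$, the gate stays closed. If $Z>0$, it opens at time $\tau_j'-Z/S$. Put $S'=S(f_j\cdot g_j)/(2+f_j\cdot g_j)$, so that $|S'|<S$. The gate's argument rises with slope $S+S'$ until time $\tau_j'$, and then falls at speed $S-S'$. The gate is open for a time
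\[
\frac ZS\Big(1+\frac{S+S'}{S-S'}\Big)=\frac{Z\,(2+f_j\cdot g_j)}S .
\]
It closes before the pulse ends, because at the closing time $c_j=-f_j\cdot X>-H+2$. Its total effect is $X\mapsto X+g_jZ$, which is exactly the $j$th unit.

\textbf{One cycle.}
A constant offset $\Delta$ in $c$ only replaces $\beta_j$ by $\beta_j+\Delta_j$. For $\hat X\in\mathcal K$ and small $\Delta$, the flow from time $1$ to time $\Lambda$ therefore maps
\begin{equation}\label{eq:cycle}
\big(m^*(1),\ c^*(1)+\Delta,\ \hat X\big)\longmapsto
\big(\Lambda m^*(1),\ \Lambda c^*(1)+\Delta,\ \Lambda(F(\hat X)+\vartheta e_{\rm in})+O(|\Delta|)\big).
\end{equation}
These solutions extend slightly beyond time $\Lambda$ and are $\eta$-regular for a single $\eta>0$. Indeed, the clock and timing neurons cross transversally at fixed distinct times, none of which equals $1$ or $\Lambda$. By compactness and regularity of the circuit, each $|Z|$ is bounded away from zero. Together with the choice of $H$, this keeps the gate arguments away from zero at all pulse corners and outside their pulses. Gate crossings have speed at least $S-|S'|$ and occur while $\theta=0$.

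The derivative $M$ of the flow in \eqref{eq:cycle} is block triangular in $(m,c,X)$, with diagonal blocks $M_0$, $I$, and $\Lambda DF(\hat X)$. Time translation shows that $M_0$ fixes $\dot m^*(1)=(\mu-1,\mu+1)$. Differentiating the solutions $\rho\,m^*(\tau/\rho)$ at $\rho=1$ shows that $M_0$ multiplies $(1,-1)$ by $\Lambda$. These two vectors are independent, so $M_0^{-1}$ has bounded powers. Also, $\|(\Lambda DF)^{-1}\|_2\le1$ by \eqref{eq:Lambda}, and the off-diagonal blocks of $M^{-1}$ are uniformly bounded by \eqref{eq:salt}. Each term in a product of such triangular matrices has at most two off-diagonal factors. For any $k\ge1$ cycles, it follows that
\begin{equation}\label{eq:dual}
\big\|M_{(k)}^{-\top}\cdots M_{(1)}^{-\top}\big\|_2\le Ck^2 .
\end{equation}

\subsection{Proof of Universal Computation}\label{apx:turing}
Double the switching network of Appendix~\ref{apx:clock}, and start it at time $T_0$ from
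\[
y=T_0\,(m^*(1),c^*(1),\hat X_0),\qquad q=0 .
\]
To the variables $u_j^\pm$, append $u_{\rm out}=X_{\rm out}$ with $\varsigma_{\rm out}=0$. Its row of $\Omega$ has entries $\frac12\alpha(v_j)_{\rm out}$, and its column is defined by skew-symmetry. By \eqref{eq:skew}, Proposition~\ref{prop:reduction} gives a string network for this system.

We work on the event provided by that proposition, which has probability $1-O(1/T_0)$. Define $(y,q)$ by integrating \eqref{eq:double} with the resulting functions $s_j^\pm$. The identities $u_j^\pm=a_j\cdot y\pm v_j\cdot q$ and $u_{\rm out}=X_{\rm out}$ hold, because their two sides have the same initial values and derivatives. Thus $(y,q)$ solves the doubled system with tolerance $\tau^{2/3}$.

We construct times $\tau_k$ and scales $\rho_k$, starting from $\tau_0=\rho_0=T_0$, such that $m(\tau_k)=\rho_km^*(1)$. Write
\[
q_k=q(\tau_k),\qquad\Delta_k=c(\tau_k)-\rho_kc^*(1),\qquad\hat X_k=X(\tau_k)/\rho_k .
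\]
We show by induction that, for constants $C_1,C_2$ independent of $k$ and $T_0$,
\begin{equation}\label{eq:ind}
\hat X_k\in\mathcal K,\qquad|q_k|\le C_1\rho_k^{2/3},\qquad|\Delta_k|+|\tau_k-\rho_k|\le C_2\rho_k^{2/3},\qquad\Big|\frac{\rho_k}{\Lambda^kT_0}-1\Big|\le C_2T_0^{-1/3}.
\end{equation}

Assume \eqref{eq:ind} up to index $k$. The rescaled path $\tau\mapsto\rho_k^{-1}(y,q)(\tau_k+\rho_k(\tau-1))$ solves \eqref{eq:double} on $[1,\Lambda+1]$ with tolerance $O(\rho_k^{-1/3})$. Its input equals $w_{k+1}$ on an interval close to $[2\sqrt\Lambda,3\sqrt\Lambda]$ and vanishes elsewhere. The corresponding value of $\vartheta$ is $\vartheta_k=w_{k+1}\Lambda^kT_0/\rho_k$.

For large $T_0$, Lemma~\ref{lem:double} applies to the solution \eqref{eq:cycle} with offset $\Delta_k/\rho_k$. Put $E_k=\rho_k^{2/3}+|q_k|$. Near rescaled time $\Lambda$, the clock moves at constant velocity across the diagonal $m_1=m_2$. It meets the diagonal at rescaled time $\Lambda+O(E_k/\rho_k)$, which defines $\tau_{k+1}$ and $\rho_{k+1}$. Undoing the rescaling, we obtain
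\begin{align*}
q_{k+1}&=M_{(k+1)}^{-\top}q_k+O(\rho_k^{2/3}),&\rho_{k+1}&=\Lambda\rho_k+O(E_k),\\
\Delta_{k+1}&=\Delta_k+O(E_k),&\tau_{k+1}-\rho_{k+1}&=\tau_k-\rho_k+O(E_k),
\end{align*}
and
\[
\hat X_{k+1}=F(\hat X_k)+\vartheta_ke_{\rm in}+O\big((E_k+|\Delta_k|)/\rho_k\big).
\]
Once $T_0$ is large enough, the constants in these five relations do not depend on $C_1$ or $C_2$, and $\rho_{j+1}\ge2\rho_j$ for $j\le k$.

Since $q_0=0$, the first relation and \eqref{eq:dual} give
\[
|q_{k+1}|\le C\sum_{j\le k}(k+1-j)^2\rho_j^{2/3}\le C_1\rho_{k+1}^{2/3},
\]
which fixes $C_1$. Summing the next three relations as geometric series, after dividing the one for $\rho_{k+1}$ by $\Lambda^{k+1}T_0$, fixes $C_2$. The error in the last relation is then $O(T_0^{-1/3}\Lambda^{-k/3})$, and $|\vartheta_k-w_{k+1}|=O(T_0^{-1/3})$. By \eqref{eq:Lambda}, the bounds in \eqref{eq:pseudo} hold for large $T_0$, uniformly in $k$. Lemma~\ref{lem:circuit} gives $\hat X_{k+1}\in\mathcal K$ and closes the induction.

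Time $T_{k+1}$ corresponds to rescaled time $2\sqrt\Lambda+O(T_0^{-1/3})$ in the cycle starting at $\tau_k$, when all gates have finished. Hence, for $k\ge1$,
\[
o_k\,u_{\rm out}(T_{k+1})=\Lambda\rho_k\big(o_kF(\hat X_k)_{\rm out}+O(\rho_k^{-1/3})\big)\ge\Lambda\rho_k/2>T_{k+1}^{2/3}.
\]
As $T_{k+1}$ is even, part 1 of Proposition~\ref{prop:reduction} proves the first claim of Theorem~\ref{thm:turing}.

There are $O(\log t)$ windows before time $t/N$. By Lemma~\ref{lem:double}, each $u_j^\pm$ is monotone with speed at least $\eta$ in its windows. Outside them, it has size at least $\eta\rho_k/2>\tau^{2/3}$ during the cycle starting at $\tau_k$. Part 2 of Proposition~\ref{prop:reduction}, with $J=O(\log t)$, proves the second claim.\qed

\subsection{Proof of Forgetting under Bounded Energy Exchange}\label{apx:forget}
Subtracting $\bar z_t$, we may assume that $\bar z_t=0$. Constants in this proof depend only on $D$, $\sigma$, $\mathcal E$, and $E_0$. The main step is to find $c_0>0$ with the following property. For every large integer $L$, every starting time, and any two initial states in $\{\mathcal E\le L\}$, the densities $p,p'$ after $2L$ steps satisfy
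\begin{equation}\label{eq:overlap}
\int\min(p,p')\,dz\ge c_0 .
\end{equation}

\textbf{Spreading.}
Fix one such initial state, and measure time $s$ from the start. Interpolate each step by first applying $f_t$ and then running the heat equation $\partial_sp_s=\frac{\sigma^2}2\Delta p_s$ for unit time.

The maps $f_t$ preserve the $L^2$ norm of the density. During the heat flow, $\frac d{ds}\|p_s\|_2^2=-\sigma^2\|\nabla p_s\|_2^2$. Nash's inequality $\|p\|_2^{2+4/D}\le C\|\nabla p\|_2^2\|p\|_1^{4/D}$ \citep{nash1958} therefore gives $\|p_s\|_2^2\le Cs^{-D/2}$.

By \eqref{eq:power}, the mean energy at time $s$ is at most $L+C(s+1)$. For $s\in[L,2L]$, at least half of the mass thus lies in a centered ball $\mathcal B$ of radius $C\sqrt L$. The set $\mathcal A_s=\{z\in\mathcal B:p_s(z)\ge1/(4|\mathcal B|)\}$ has mass at least $1/4$. By Cauchy--Schwarz, its volume is at least $cL^{D/2}$.

\textbf{Logarithmic estimate.}
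Let $\nu$ be the Gaussian probability measure with density proportional to $e^{-\mathcal E/L}$, and put
\[
\ell_s=\log(L^{D/2}p_s),\qquad Y(s)=-\int\ell_s\,d\nu .
\]
For $s\ge1$, Gaussian convolution and \eqref{eq:power} give upper and lower bounds on $p_s$ under which $|\ell_s|$ grows at most quadratically, locally uniformly in $s$. In the interior of each heat interval, its spatial derivatives grow at most polynomially. Hence $Y$ is finite and continuous on each heat interval, and the following integration by parts is valid:
\[
-Y'=\frac{\sigma^2}2\int\Big(|\nabla\ell_s|^2+\frac{\nabla\ell_s\cdot\nabla\mathcal E}L\Big)d\nu
\ge\frac{\sigma^2}4\int|\nabla\ell_s|^2d\nu-\frac CL
\ge\frac cL\operatorname{Var}_\nu(\ell_s)-\frac CL .
\]
The last step is the Gaussian Poincar\'e inequality $\operatorname{Var}_\nu(\ell)\le CL\int|\nabla\ell|^2d\nu$.

For $s\in[L,2L]$, we have $\nu(\mathcal A_s)\ge c$ and $\ell_s\ge-C$ on $\mathcal A_s$. Thus $\operatorname{Var}_\nu(\ell_s)\ge c\,(Y-C)_+^2$. There are consequently $c_1,C_1>0$ such that
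\begin{equation}\label{eq:riccati}
Y'\le-c_1Y^2/L\qquad\text{whenever }Y\ge C_1 .
\end{equation}

The density of $\nu$ is at most $CL^{-D/2}$. Hence $\int(\ell_s)_+d\nu\le\int e^{\ell_s}d\nu\le C$, and so $\int|\ell_s|\,d\nu\le Y+C$. By volume preservation, applying $f_t$ replaces $Y$ by
\[
-\int\ell_s\,e^{(\mathcal E-\mathcal E\circ f_t)/L}\,d\nu\ \le\ Y+\frac{2E_0}L(Y+C),\qquad\text{for }L\ge E_0 .
\]
Put $\tilde Y=\max(Y,C_2)$, with $C_2\ge C_1$ large. Applying $f_t$ decreases $1/\tilde Y$ by at most $4E_0/(LC_2)\le c_1/(2L)$. Combining this with \eqref{eq:riccati} gives, over each full step between times $L$ and $2L$,
\[
\frac1{\tilde Y(s+1)}\ge\min\Big\{\frac1{C_2},\ \frac1{\tilde Y(s)}+\frac{c_1}{2L}\Big\}.
\]
It follows that $Y(2L)\le C$, and hence that $\int|\ell_{2L}|\,d\nu\le C$. For the two initial states, Jensen's inequality now yields
\[
\int\min(p,p')\,dz\ge c\int e^{\min(\ell_{2L},\ell'_{2L})}d\nu\ge c\exp\Big(-\int\big(|\ell_{2L}|+|\ell'_{2L}|\big)d\nu\Big)\ge c_0,
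\]
which is \eqref{eq:overlap}.

\textbf{Iteration.}
Let $d_t$ be the total variation distance at time $t$, which is nonincreasing. If $d_t>0$, write the difference of the two laws as $d_t(\nu_+-\nu_-)$, with $\nu_\pm$ probability measures. Choose $L$ so large that each gives mass at least $1/2$ to $\{\mathcal E\le L\}$. Averaging \eqref{eq:overlap} over $\nu_+\otimes\nu_-$ gives $d_{t+2L}\le(1-c_0/4)\,d_t$. Since $c_0$ does not depend on $t$ or $L$, we conclude that $d_t\to0$.\qed

\end{document}
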